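# A Screened Stochastic Newton Method with Global Condition-Free Linear Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized Newton-type method for minimizing an average of $n$ convex functions in dimension $d$, and more generally for finding the saddle point of an average of $n$ convex-concave functions. It converges from any starting point, and conditioning enters only through a logarithm. When $n$ exceeds a polynomial in $d$ and logarithmic factors, each digit of accuracy costs $O(n)$ component Hessians, $\widetilde O(n)$ component gradients and $\widetilde O(n\sqrt d)$ component function values. Stochastic Newton methods were known to attain this derivative count only near the solution, while cutting-plane methods use $\widetilde O(nd)$ gradients per digit. At polynomial accuracy, the total number of calls and the number of derivative calls are optimal up to logarithms. For saddle problems, every method that does without Hessians needs $\Omega(nd)$ calls. Second-order information therefore gives a global speedup of order $\sqrt d$, with no bound on any derivative of the components.

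## 1 Introduction

Empirical risk minimization and its robust and adversarial versions lead to the finite-sum problem

$$
\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}\Big[f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y)\Big],\tag{1}
$$

where every $f_i$ is convex in $x$ and concave in $y$. Minimization is the case $d_2=0$. We are interested in $n$ much larger than $d=d_1+d_2$.

Variance-reduced gradient methods depend polynomially on the condition number, and in high dimension this cannot be avoided [4]. The stochastic Newton method (SN) of Kovalev, Mishchenko and Richtárik [1], like its cyclic predecessor [2], stores a Taylor model of every component and has no such dependence. It gains a digit with $O(n)$ gradients and Hessians. However, this is proved only within distance $\mu/H$ of the minimizer, where $\mu$ is the strong convexity parameter and $H$ is the Lipschitz constant of the Hessians.

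Recent global analyses of second-order methods obtain $n+n^{6/7}(HR^3/\varepsilon)^{2/7}$ calls under average smoothness [5] and $n+n^{5/7}(HR^3/\varepsilon)^{2/7}$ calls under individual smoothness [6], up to logarithms. These bounds are again polynomial in the problem constants. To our knowledge, the best published global bound for general components that is logarithmic in those constants comes from cutting-plane methods [7, 8]. They ignore the sum and use $\widetilde O(nd)$ gradients per digit. Dong et al. [9] do better when each component involves few coordinates, but otherwise their bound is also $\widetilde O(nd)$.

*We show that the local derivative count of SN can be attained globally, up to logarithms, if function values are used to decide which stored models can still be trusted.* The costs per digit for large $n$ are as follows.

| Method | Values | Gradients | Hessians | Guarantee |
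|---|---|---|---|---|
| SN [1] | $0$ | $O(n)$ | $O(n)$ | local |
| Cutting planes [7, 8] | $0$ | $\widetilde O(nd)$ | $0$ | global |
| Algorithm 1, minimization | $\widetilde O(n\sqrt d)$ | $\widetilde O(n)$ | $0$ | global |
| Algorithm 1, saddle problems | $\widetilde O(n\sqrt d)$ | $\widetilde O(n)$ | $O(n)$ | global |

Several ingredients are borrowed. Using a random subsample to control all but a few components is Clarkson's idea [10], and our estimator is a form of sensitivity sampling [11]. Path following for monotone operators goes back to Nesterov and Nemirovski [12]. We run it with the entropic barrier [13, 14], implemented by sampling as in [15]. What makes these tools work together is a property of convex-concave functions. Once a bilinear term obtained from a single Hessian is removed, two function values control the remaining value and gradient (Lemmas 1 and 2).

Our results concern oracle complexity. The method has an additive cost that is a polynomial of high degree in $d$, and we do not claim that it is practical.

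### 1.1 Basic definitions and notation

Write $z=(x,y)$ and assume $d\ge2$. All $f_i$ are twice continuously differentiable on $\mathbb R^d$. An oracle call returns the value, gradient or Hessian of one component at one point. Arithmetic is exact.

**Definition 1 (Saddle operator).** For a convex-concave $\phi$, let $\nabla^\pm\phi=(\nabla_x\phi,-\nabla_y\phi)$. This map is monotone. We set $F_i=\nabla^\pm f_i$ and $F=\nabla^\pm f$.

**Definition 2 (Frame).** Let $\mathbb B=\{z:\|x\|\le1,\ \|y\|\le1\}$. A frame is a set $E=c+A\mathbb B$, where $A$ is invertible and block diagonal. Its dilation by $s$ is $sE=c+sA\mathbb B$.

We assume that $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for some $\mu>0$, and denote the zero of $F$ by $z^\star$. We are given $\mu$, $R$ and $\Delta_0$ such that $z^\star\in R\mathbb B$ and the oscillation $\max f-\min f$ over $R\mathbb B$ is at most $\Delta_0$. If $\nabla f$ is $L_1$-Lipschitz, one can take $\Delta_0=O(L_1R^2)$. No quantitative assumption is made on the individual components.

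## 2 Screened stochastic Newton method

### 2.1 New method

The method works in epochs. Let $\rho=10^4d^{5/2}$ and $\Delta_k=2^{-k}\Delta_0$. Epoch $k$ starts from a frame $E^k\subseteq E^0=R\mathbb B$ such that

$$
z^\star\in\rho E^k,\qquad \max_{E^k}f-\min_{E^k}f\le\Delta_k.\tag{2}
$$

Within an epoch we change variables so that $E^k=\mathbb B$, divide every $f_i$ by $n\Delta_k$, and write $f=\sum_if_i$. Thus $f$ oscillates by at most $1$ on $\mathbb B$. We use the constants

$$
r=\frac1{100d},\qquad t_1=10^4d^3,\qquad \kappa=\frac1{24\rho t_1},\qquad L=\frac{3\rho}{r}.
$$

As in SN, we store a model of each component. For a random point $w$ near the origin, let

$$
q_i(z)=f_i(0)+\langle\nabla f_i(0),z\rangle+x^\top\nabla^2_{xy}f_i(w)\,y,\qquad g_i=f_i-q_i.\tag{3}
$$

The model holds the affine and bilinear parts of $f_i$, which can be huge in each component and still cancel in the sum. The residual $g_i$ remains convex-concave. We compute numbers $e_i\ge\max_{r\mathbb B}|g_i|$ and monitor the residual through the convex function

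$$
D_i(z)=\big(g_i(x,0)\big)_++\big(-g_i(0,y)\big)_+,\tag{4}
$$

which costs two function values.

Next we draw a set $J$ containing each index independently with a small probability $p$. With $B=6\rho+4L\sum_ie_i$, define

$$
K_0=\Big\{z\in\rho\mathbb B\cap E^0:\ \sum_{i\in J}\big(g_i(x,0)\big)_+\le B,\ \ \sum_{i\in J}\big(-g_i(0,y)\big)_+\le B\Big\},\qquad K=(1-\kappa)^2K_0.\tag{5}
$$

At any one point of $K$, only a few residuals are large, although which ones they are depends on the point. We follow a central path in $K$. Before each Newton step, a *screening pass* evaluates all $D_i$ at $\ell$ random points. This finds the residuals that can matter during the step.

> **Algorithm 1: Screened Stochastic Newton**
>
> **Initialize:** $E^0=R\mathbb B$.
>
> **For** $k=0,\dots,T-1$:
> 1. Normalize $E^k$ to $\mathbb B$. Build the models (3) and the bounds $e_i$ (Lemma 1).
> 2. Draw $J$ and define $K$ by (5).
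> 3. Take $O(\sqrt d\log d)$ Newton steps for the entropic barrier of $K$ (Lemma 6), on the schedule of Section A.3. Precede each step by a screening pass (Lemma 4).
> 4. Screen once more, and round the set of near-solutions to obtain $E^{k+1}$ (Lemma 5).
>
> **Return** the center of $E^T$.

### 2.2 Global convergence analysis

Throughout, $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in $d$, $T$ and $\log n$.

**Theorem 1.** *Let $\mu\varepsilon^2\le\Delta_0$, and take*

$$
T=\Big\lceil\log_2\frac{6\rho\Delta_0}{\mu\varepsilon^2}\Big\rceil,\qquad \ell=\Theta(\log(ndT)).
$$

*With probability at least $0.9$, Algorithm 1 returns $z$ with $\|z-z^\star\|\le\varepsilon$ and uses at most*

$$
nT\ \text{ Hessians},\qquad O(n\ell T)+\mathrm{poly}\ \text{ gradients},\qquad O(n\ell T\sqrt d\log d)+\mathrm{poly}\ \text{ values}.
$$

*If $d_2=0$, it uses no Hessians.*

Since the full data set is differentiated so rarely, the method also yields a derivative-free algorithm. For comparison, cutting planes with finite differences use $\widetilde O(nd^2)$ values per digit.

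**Corollary 1.** *Let $d_2=0$, and suppose that some Lipschitz constant for the $\nabla f_i$ is known. Then the same guarantee is attained with $O(ndT+n\ell T\sqrt d\log d)+\mathrm{poly}$ function values and no derivatives.*

## 3 Lower bounds

The next theorem shows that the total count in Theorem 1 is nearly optimal, and that saving on derivatives raises the total to order $nd$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge C\log(nd)$. In each case below, there are parameters with $\Delta_0/(\mu\varepsilon^2)\le(nd)^C$ for which every randomized algorithm that locates $z^\star$ within $\varepsilon$ with probability $2/3$ needs, in the worst case:*

1. *for minimization, at least $cn\sqrt{d/\log(nd)}$ calls, even if a call returns derivatives of all orders;*
2. *for saddle problems, at least $cn$ Hessians or at least $cnd$ other calls;*
3. *for minimization, at least $cn$ derivative calls or at least $cnd$ values.*

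Thus, when $n$ is a sufficiently large polynomial in $d$, problem (1) at polynomial accuracy has complexity $\widetilde\Theta(n\sqrt d)$ with Hessians and $\widetilde\Theta(nd)$ without them. We do not determine the logarithmic factors or the best additive term.

# Supplementary Material

## A Proofs for Algorithm 1

We work within one normalized epoch. Since $f$ oscillates by at most $1$ on $\mathbb B$, each partial gradient has norm at most $2$ on $\frac12\mathbb B$. Hence

$$
\|F(z)\|\le3\qquad\text{for }z\in\tfrac12\mathbb B.\tag{6}
$$

"With high probability" means with probability at least $1-\delta$, where $\delta=1/\mathrm{poly}$ is fixed at the end.

### A.1 Known tools

Let $\pi_\theta$ be the distribution on a convex body $K$ with density proportional to $e^{\langle\theta,z\rangle}$. Denote its mean by $m_\theta$ and its covariance by $\Sigma_\theta$. Put $\|h\|_\theta=(h^\top\Sigma_\theta h)^{1/2}$ and $\|v\|_\theta^*=(v^\top\Sigma_\theta^{-1}v)^{1/2}$.

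**(T1) Entropic barrier [12, 13, 14].** The log-partition function is self-concordant. Its conjugate $\Phi$ is a $d$-self-concordant barrier for $K$, with $\nabla\Phi(m_\theta)=\theta$ and $\nabla^2\Phi(m_\theta)=\Sigma_\theta^{-1}$. In particular $\|\theta\|_\theta\le\sqrt d$, and for $\|h\|_\theta\le\frac12$,

$$
\tfrac14\Sigma_\theta\preceq\Sigma_{\theta+h}\preceq4\Sigma_\theta,\qquad \|m_{\theta+h}-m_\theta-\Sigma_\theta h\|_\theta^*\le2\|h\|_\theta^2.
$$

We also need the consequence

$$
\langle\theta,u-m_\theta\rangle+\tfrac13\|u-m_\theta\|_\theta^*\le2d\qquad(u\in K).\tag{7}
$$

To see this, write $u=m_\theta+sv$ with $\|v\|_\theta^*=1$. For $s\le1$, use the barrier inequality $\langle\nabla\Phi(z),u-z\rangle\le d$ at $z=m_\theta$. For $s>1$, use it at $z=m_\theta+v/2$. There self-concordance gives $\langle\nabla\Phi(z),v\rangle\ge\langle\theta,v\rangle+\frac13$, so $\langle\theta,v\rangle+\frac13\le2d/s$.

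**(T2) Robust Grünbaum inequality [9, Theorem 2.14].** A closed halfspace containing a point $u$ with $\|u-m_\theta\|_\theta^*\le\frac14$ has $\pi_\theta$-measure at least $\frac1e-\frac14>\frac1{10}$. In particular, every such $u$ lies in $K$.

**(T3) Sampling [16].** If $\frac13\mathbb B\subseteq K\subseteq\rho\mathbb B$, one can sample from $\pi_\theta$ within total variation $\delta'$ using a number of membership queries polynomial in $d$, $\log\rho$, $\log(2+\|\theta\|)$ and $\log(1/\delta')$.

**(T4) Shallow cuts [17, Section 3.3].** Consider an ellipsoid $\{c+Av:\|v\|\le1\}$ of dimension at most $d$. Its intersection with $\{u:\langle s,u-c\rangle\le\|A^\top s\|/(2d)\}$, for $s\neq0$, lies in an explicit ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/d)}$.

### A.2 Six lemmas

**Lemma 1 (One Hessian is enough).** *With one value, one Hessian and $\ell+1$ gradients per component, we can compute models (3) and numbers $e_i$ such that, with high probability,*

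$$
|g_i|\le e_i\ \text{ on }r\mathbb B\ \text{ for all }i,\qquad \sum_ie_i\le\mathrm{poly}.\tag{8}
$$

*Proof.* Let $v_1,\dots,v_d$ be the standard basis vectors divided by $2$. Let $a_i$ be the maximum of $\langle F_i(u)-F_i(v),u-v\rangle$ over $u,v\in\{0,\pm v_1,\dots,\pm v_d\}$. All these products are nonnegative, so (6) gives $\sum_ia_i=O(d^2)$.

We first show that $F_i$ is close to an affine map with a skew-symmetric matrix. Define $M$ by $Mv_j=F_i(v_j)-F_i(0)$. The pairs $(v_j,0)$ and $(v_j,v_k)$ show that every entry of $M+M^\top$ is $O(a_i)$. Put

$$
S^\star=\tfrac12(M-M^\top),\qquad \Psi(v)=F_i(v)-F_i(0)-S^\star v.
$$

Then $\Psi$ is monotone, has the same pairwise products as $F_i$, and has entries $O(a_i)$ at each $v_j$. The pairs $(-v_j,0)$ and $(-v_j,v_k)$ give the same bound at $-v_j$.

Let $r_0=1/(4\sqrt d)$ and $\|v\|\le r_0$. Choose $u\in\{\pm v_j\}$ with $\langle\Psi(v),u\rangle\ge2r_0\|\Psi(v)\|$. Monotonicity yields

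$$
r_0\|\Psi(v)\|\le\langle\Psi(v),u-v\rangle\le\langle\Psi(u),u-v\rangle=O(\sqrt d\,a_i).
$$

So $\|\Psi\|\le b=O(da_i)$ on the ball of radius $r_0$.

Take $w$ uniform in this ball. We bound $\nabla\Psi(w)$ by a volume argument in the spirit of [18]; the case $b=0$ is trivial. For $s=r_0/(db)$, the map $v\mapsto v+s\Psi(v)$ is injective and sends the ball into the ball of radius $(1+1/d)r_0$. Hence $\mathbb E\det(I+s\nabla\Psi(w))\le3$. By monotonicity, all singular values of $I+s\nabla\Psi(w)$ are at least $1$, and the largest is at least $s\|\nabla\Psi(w)\|$. Therefore

$$
\mathbb E\|\nabla\Psi(w)\|\le3db/r_0.
$$

Now $\nabla^\pm q_i(v)=F_i(0)+Sv$, where $S$ is the skew-symmetric part of $\nabla F_i(w)$. Since $\|S-S^\star\|\le\|\nabla\Psi(w)\|$, we obtain

$$
\mathbb E\sum_i\max_{\|v\|\le r_0}\|\nabla g_i(v)\|\le d^{O(1)}.
$$

Draw $V_1,\dots,V_\ell$ independently from the same ball and set $e_i=\max_j\|\nabla g_i(V_j)\|/r$. Markov's inequality gives the second claim in (8).

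For the first claim, let $v$ maximize $\|\nabla g_i\|$ over $r\mathbb B$, and put $h=\nabla^\pm g_i(v)$. We may assume $h\ne0$. The halfspace $\{V:\langle h,V-v\rangle\ge r\|h\|\}$ contains a point of norm at most $3r$. The ball has covariance $r_0^2I/(d+2)$, so by (T2) some $V_j$ lies in this halfspace with probability at least $1-0.9^\ell$. In that case

$$
r\|h\|\le\langle\nabla^\pm g_i(V_j),V_j-v\rangle\le re_i.
$$

Since $g_i(0)=0$, a union bound over $i$ finishes the proof. ∎

From now on we use only (8) and the fact that each $q_i$ is affine plus bilinear. For $\|y\|\le r$, convexity gives $\|\nabla_xg_i(0,y)\|\le2e_i/r$, and the same holds with the blocks exchanged. Thus, on $\rho\mathbb B$,

$$
g_i(x,y)\ge-Le_i\ \text{ if }\|y\|\le r,\qquad g_i(x,y)\le Le_i\ \text{ if }\|x\|\le r.\tag{9}
$$

**Lemma 2 (Two values control the residual).** *Let $z'\in\rho\mathbb B$, $z=(1-\kappa)z'$ and $C_1=5L^3/\kappa$. Then*

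$$
|g_i(z)|+3\rho\|\nabla g_i(z)\|\le C_1\big(e_i+D_i(z')\big).
$$

*Proof.* Put $b=e_i+D_i(z')$. Let $X$ be the convex hull of $x'$ and the ball of radius $r$, and define $Y$ likewise from $y'$.

Fix $u\in X$. Convexity gives $g_i(u,0)\le b$. By (9), the concave function $g_i(u,\cdot)$ is at least $-Lb$ on the ball of radius $r$. Its gradient at $0$ therefore has norm at most $(1+L)b/r$. Consequently,

$$
g_i(u,v)\le b+\rho(1+L)b/r\le L^2b\qquad\text{for }\|v\|\le\rho.
$$

Exchanging the blocks gives $|g_i|\le L^2b$ on $X\times Y$. This set contains $z+\kappa r\mathbb B$, so each partial gradient at $z$ has norm at most $2L^2b/(\kappa r)$. The claim follows. ∎

**Lemma 3 (The subsample controls the sum).** *The body $K_0$ contains $\frac12\mathbb B$ and $z^\star$. With high probability,*

$$
\sum_{i=1}^n\min\{1,D_i(z)\}\le\mathrm{poly}/p\qquad\text{for all }z\in(1-\kappa)K_0.
$$

*Proof.* Let $g=\sum_ig_i$ and $\bar e=\sum_ie_i$. For $z\in\rho\mathbb B$, inequality (9) and convexity-concavity give

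$$
\sum_iD_i(z)\le g(x,0)-g(0,y)+2L\bar e\le\langle\nabla^\pm g(z),z\rangle+2L\bar e\le\langle F(z)-F(0),z\rangle+4L\bar e.
$$

The last step uses the skew symmetry of the model operators and the bound $\langle\nabla^\pm g(0),z\rangle\le2L\bar e$. By (6), the right side is at most $B$ on $\frac12\mathbb B$ and at $z^\star$. This proves the first claim.

Fix a $(\kappa r/4)$-net $\mathcal N$ of $\rho\mathbb B$ with $\log|\mathcal N|=O(d\log d)$. The set $J$ is independent of the functions $D_i$. By Chernoff's bound, with high probability every $z'\in\mathcal N$ satisfies

$$
p\sum_{i=1}^n\min\{1,D_i(z')\}\le2\sum_{i\in J}D_i(z')+8\log(|\mathcal N|/\delta).
$$

For $z'\in K_0$, the right side is at most $4B+8\log(|\mathcal N|/\delta)=\mathrm{poly}$.

Given $z_0\in K_0$, choose a net point $z'=(1-\frac\kappa2)z_0+\frac\kappa2v$ with $\|v\|\le r/2$. Then $z'\in K_0$, and $(1-\kappa)z_0$ is a convex combination of $z'$ and $-(1-\kappa)v$. Hence $D_i((1-\kappa)z_0)\le D_i(z')+2e_i$. Truncating at $1$ and summing proves the second claim. ∎

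The body $K$ is a product, so $\Sigma_\theta$ is block diagonal. Fix a sufficiently small absolute constant $\beta>0$. Log-concave distributions have bounded standardized fourth moments. Thus $\mathrm{poly}$ samples give, with high probability, a vector $\hat m$ and a block diagonal matrix $\hat\Sigma$ such that

$$
\|\hat m-m_\theta\|_\theta^*\le\beta^2,\qquad(1-\beta)\Sigma_\theta\preceq\hat\Sigma\preceq(1+\beta)\Sigma_\theta.
$$

The frame $\mathcal D_\theta=\hat m+\frac18\hat\Sigma^{1/2}\mathbb B$ then satisfies

$$
\{u:\|u-m_\theta\|_\theta^*\le\tfrac1{10}\}\subseteq\mathcal D_\theta\subseteq\{u:\|u-m_\theta\|_\theta^*\le\tfrac14\}\subseteq K.\tag{10}
$$

An *$\eta$-oracle* for $\phi$ on a frame $\mathcal D$ takes $z\in\mathcal D$ and returns an affine function that is within $\eta$, throughout $\mathcal D$, of the tangent plane of $\phi$ at $z$.

**Lemma 4 (Screening).** *Let $1/p$ and $1/\eta$ be at most $\mathrm{poly}$. After $2n\ell$ value calls, with high probability, we can simulate an $\eta$-oracle for $f$ on $\mathcal D_\theta$. Each simulated answer is correct with high probability and costs $\mathrm{poly}$ values and gradients in expectation.*

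*Proof.* Draw $Z_1,\dots,Z_\ell$ from $\pi_\theta$ and compute

$$
b_i=C_1\Big(e_i+\max_jD_i\big(Z_j/(1-\kappa)\big)\Big).
$$

Consider a maximizer of the convex function $D_i(\cdot/(1-\kappa))$ over $\mathcal D_\theta$. The function is at least its value there on some halfspace through that point. By (T2), some $Z_j$ falls in this halfspace with probability at least $1-0.9^\ell$. Lemma 2 therefore gives, with high probability,

$$
|g_i(z)|+3\rho\|\nabla g_i(z)\|\le b_i\qquad\text{for all }i\text{ and all }z\in\mathcal D_\theta.
$$

Lemma 3 and (8) give $S:=\sum_i\min\{1,b_i\}\le\mathrm{poly}$.

Set $\Gamma=1+2S/(\eta^2\delta)$ and $p_i=\min\{1,\Gamma b_i\}$. To answer a query $z$, draw a fresh set $I$ containing each $i$ independently with probability $p_i$. Return the tangent plane at $z$ of

$$
\sum_iq_i+\sum_{i\in I}g_i/p_i.
$$

Its value and gradient are unbiased. Since $K$ has diameter at most $3\rho$, its largest error on $\mathcal D_\theta$ has second moment at most

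$$
2\sum_{i:\,0<p_i<1}b_i^2/p_i\le2S/\Gamma\le\eta^2\delta.
$$

Markov's inequality proves correctness. Finally, $\mathbb E|I|\le\Gamma S=\mathrm{poly}$. ∎

For a convex-concave $\phi$ and a frame $\mathcal D$, define the convex function

$$
\operatorname{gap}(x,y)=\max_{(u,v)\in\mathcal D}\big[\phi(x,v)-\phi(u,y)\big].
$$

**Lemma 5 (Rounding).** *Suppose $\phi$ oscillates by at most $V$ on $\mathcal D$. With a number of $\eta$-oracle calls polynomial in $d$ and $\log(2+V/\eta)$, we can find a frame $E\subseteq\mathcal D$ such that $\operatorname{gap}\le1300d^2\eta$ on $E$, and every $z\in\mathcal D$ with $\operatorname{gap}(z)\le\eta$ lies in $4d^{3/2}E$.*

*Proof.* First consider a convex function $P$ on an ellipsoid $X$, with oscillation at most $V$. Suppose that at any $u\in X$ we can obtain an affine minorant whose value at $u$ is at least $P(u)-\tau$. Starting from $X$, maintain an ellipsoid with center $c$ and matrix $A$ that contains

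$$
X_\tau=\{u\in X:P(u)\le\min_XP+\tau\}.
$$

Test the points $u=c\pm A_j/(4d)$, where $A_j$ are the columns of $A$. If $u\notin X$, separating $u$ from $X$ gives a cut as in (T4). Otherwise let $s$ be the slope of the minorant at $u$. All $u'\in X_\tau$ satisfy $\langle s,u'-u\rangle\le2\tau$, which is again a cut as in (T4) if $\|A^\top s\|>8d\tau$.

By convexity, $X_\tau$ has relative volume at least $\min\{1,\tau/V\}^d$ in $X$. After polynomially many iterations, therefore, no test point gives a cut. Evaluating each minorant at a minimizer then shows that $P\le\min P+17d\tau$ at all test points. The same bound holds on their convex hull, which contains the current ellipsoid shrunk by the factor $4d^{3/2}$.

Now write $\mathcal D=X\times Y$ and $P(x)=\max_{y\in Y}\phi(x,y)$. For fixed $x$, apply the procedure to $-\phi(x,\cdot)$ with $\tau=2\eta$. It finds $y$ with $\phi(x,y)\ge P(x)-34d\eta$. One more call at $(x,y)$ gives a minorant of $P$ with $\tau=36d\eta$. We can thus apply the procedure to $P$, and symmetrically to $-Q$, where $Q(y)=\min_{x\in X}\phi(x,y)$.

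Let $E$ be the product of the two shrunk ellipsoids. By the minimax theorem, on $\mathcal D$,

$$
\operatorname{gap}(x,y)=(P(x)-\min P)+(\max Q-Q(y)).
$$

Both terms are nonnegative, and each is at most $612d^2\eta$ on $E$. Both claims follow. ∎

Say that $\theta$ is *$\alpha$-centered* for an operator $H$, with *witness* $z$, if

$$
\|\theta+H(z)\|_\theta\le\alpha,\qquad\|z-m_\theta\|_\theta^*\le\alpha.
$$

The witness is used only in the analysis.

**Lemma 6 (Newton step).** *Let $H=\nabla^\pm\phi$ for a convex-concave $\phi$.*

1. *If $\theta$ is $3\beta$-centered for $H$, then one application of Lemma 5 on $\mathcal D_\theta$, with $\eta=\Theta(d^{-2})$, yields a $\beta$-centered $\theta^+$ with $\|\theta^+-\theta\|_\theta\le\frac12$.*
2. *If $\theta$ is $\beta$-centered for $H$ and $|s-1|\le\beta/\sqrt d$, then it is $3\beta$-centered for $sH$.*
3. *If $\theta$ is $\beta$-centered for $H$ with witness $z$, then*

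$$
\langle H(z),z-u\rangle+\tfrac14\|u-m_\theta\|_\theta^*\le3d\qquad(u\in K).\tag{11}
$$

*Proof.* For the first claim, consider the equation

$$
H(z)+\theta+\hat\Sigma^{-1}(z-\hat m)=0.
$$

Its left side is the saddle operator of $\phi$ plus a known quadratic. That function is $1$-strongly convex-concave in the $\hat\Sigma^{-1}$-norm. At the witness, the left side has dual norm $O(\beta)$. Hence the root $z^+$ is within $O(\beta)$ of $\hat m$, and lies in $\mathcal D_\theta$.

Lemma 5 gives a point $\hat z$ with gap at most $\beta^4/2$, so $\hat z$ is within $\beta^2$ of $z^+$. Set

$$
\theta^+=\theta+\hat\Sigma^{-1}(\hat z-\hat m).
$$

Then $\|\theta^+-\theta\|_\theta=O(\beta)$, and $\theta^++H(z^+)=\hat\Sigma^{-1}(\hat z-z^+)$ has norm $O(\beta^2)$. By (T1) and the accuracy of $\hat m$ and $\hat\Sigma$, we also have $\|m_{\theta^+}-z^+\|_\theta^*=O(\beta^2)$. The norms at $\theta$ and $\theta^+$ differ by at most a factor of two. Thus $z^+$ is the required witness when $\beta$ is small enough.

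The second claim follows from $\|\theta+sH(z)\|_\theta\le s\beta+|s-1|\sqrt d$.

For the third, put $a=\|u-m_\theta\|_\theta^*$. By (7),

$$
\langle H(z),z-u\rangle\le(2d-a/3)+\beta\sqrt d+\beta(\beta+a)\le3d-a/4.\qquad∎
$$

### A.3 Proof of Theorem 1

We show that an epoch preserves (2). By Lemma 6, we can pass from a parameter centered for $H$ to one centered for $sH$ in $O(1+\sqrt d\,|\log s|)$ steps. Note that $\frac13\mathbb B\subseteq K\subseteq\rho\mathbb B$, so $\|h\|_\theta\le2\rho\|h\|$ for every $\theta$.

The operator $F$ may be enormous at the centroid of $K$. We therefore use three stages, of which the first two serve as initialization.

**Stage 1.** The parameter $0$ is $\beta$-centered for $z\mapsto tz$ at $t=\beta/(4\rho^2)$, with the centroid as witness. Increase $t$ to $12d$, obtaining $\bar\theta$ with witness $\bar z$. Inequality (11) at $u=0$ gives $\|\bar z\|\le\frac12$ and $\|m_{\bar\theta}\|_{\bar\theta}^*\le12d$. Consequently,

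$$
\langle\bar\theta,m_{\bar\theta}\rangle\le\langle\bar\theta,m_{\bar\theta}-\bar z\rangle+\langle\bar\theta+12d\bar z,\bar z\rangle\le\beta\sqrt d+\beta(\beta+12d)\le d.
$$

By (7), $\langle\bar\theta,u\rangle\le3d$ on $K$. Hence $\|\bar\theta\|\le9d$.

**Stage 2.** Let $t_0=\beta/(6\rho)$. By (6), $\bar\theta$ is $\beta$-centered for $t_0F-\bar\theta$, with the same witness. Scale this operator down by the factor $s_0=\beta/(18\rho d)$. Since $\|s_0\bar\theta\|_\theta\le\beta$ for every $\theta$, the resulting parameter is $2\beta$-centered for $s_0t_0F$.

**Stage 3.** Recenter, and increase the multiplier of $F$ to $t_1$. Let $\theta$ be the final parameter and $z_1$ its witness.

All scaling ratios are polynomial in $d$, so the three stages take $O(\sqrt d\log d)$ steps. Every function involved is $tf$ plus a known quadratic, with $0\le t\le t_1$. Lemma 4 therefore supplies the required oracles.

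**The next frame.** For $s\in\{2\kappa,4\kappa\}$, the point $u_s=(1-s)z^\star$ lies in $K$. Monotonicity and (6) give

$$
\langle F(z_1),z_1-u_s\rangle=(1-s)\langle F(z_1),z_1-z^\star\rangle+s\langle F(z_1),z_1\rangle\ge s\langle F(0),z_1\rangle\ge-1/t_1.
$$

By (11), $\|u_s-m_\theta\|_\theta^*\le16d$. Since $z^\star=2u_{2\kappa}-u_{4\kappa}$, we get $\|z^\star-m_\theta\|_\theta^*\le48d$. By (10), the frame $\mathcal D_\theta$ contains both $z_1$ and

$$
z_2=z_1+\frac{z^\star-z_1}{1000d}.
$$

Consider the gap of $f$ relative to $\mathcal D_\theta$, and put $\eta=3d/t_1$. By (11),

$$
\operatorname{gap}(z_1)\le\max_{u\in\mathcal D_\theta}\langle F(z_1),z_1-u\rangle\le\eta.
$$

Also $\operatorname{gap}(z^\star)\le0$, so $\operatorname{gap}(z_2)\le\eta$ by convexity.

Let $E^{k+1}$ be the frame given by Lemma 5. It lies in $E^0$, and $4d^{3/2}E^{k+1}$ contains $z_1$ and $z_2$. Hence $z^\star=z_1+1000d(z_2-z_1)$ lies in $\rho E^{k+1}$. For $(x,y),(x',y')\in E^{k+1}$,

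$$
f(x,y)-f(x',y')\le\operatorname{gap}(x,y')\le1300d^2\eta\le\tfrac12.
$$

This is (2) for $k+1$.

In the original variables, (2) and (6) show that the center $c$ of $E^T$ satisfies

$$
\mu\|c-z^\star\|^2\le\langle F(c),c-z^\star\rangle\le6\rho\Delta_T\le\mu\varepsilon^2.
$$

**Counting calls.** All frames lie in $E^0$, so every use of Lemma 5 has $V\le2^Td^{O(1)}$. The number of simulated oracle answers is therefore polynomial in $d$ and $T$, independently of $\delta$ and $p$. The same is true of the number of high-probability events. Choose $\delta$ so that their total failure probability is at most $0.01$, and take $\ell=\Theta(\log(n/\delta))$.

Inequality (7) at $\theta=0$ gives $\Sigma_0\succeq d^{-O(1)}I$. Each step changes the covariance by at most a factor of four, and $\|\theta\|_\theta\le\sqrt d$. Thus $\log(2+\|\theta\|)\le\mathrm{poly}$ throughout.

By (T3), all samples can be generated with total variation error at most $0.01$ using $P=\mathrm{poly}$ membership queries, where $P$ does not depend on $p$. Each query costs $2|J|$ values. Taking $p=1/(PT)$ makes their total expected cost $O(n)$.

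The models cost $nT$ Hessians, $n(\ell+1)T$ gradients and $nT$ values. The screening passes cost $O(n\ell T\sqrt d\log d)$ values. The simulated answers cost $\mathrm{poly}$ calls in expectation. Markov's inequality for the two expected costs completes the proof. If $d_2=0$, the bilinear term in (3) is absent and no Hessian is needed. ∎

### A.4 Proof of Corollary 1

Let $u_1,\dots,u_d$ be the standard basis. Replace Lemma 1 by

$$
q_i(x)=f_i(0)+\sum_j\frac{f_i(u_j)-f_i(-u_j)}2\,x_j,\qquad e_i=\max_j\frac{f_i(u_j)+f_i(-u_j)}2-f_i(0).
$$

This costs $2d+1$ values per component. On the convex hull of the points $\pm u_j$, convexity gives $g_i\le e_i$ and $g_i(x)\ge-g_i(-x)\ge-e_i$. Moreover, $\sum_ie_i\le d$. Thus (8) holds.

The only remaining gradients are the $\mathrm{poly}$ many in Lemma 4. Each can be computed to any prescribed precision from $d+1$ values. The resulting error is absorbed by running that lemma with $\eta/2$. ∎

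## B Proofs for Theorem 2

In each part we use a random instance, so it suffices to consider deterministic algorithms.

### B.1 Proof of part 1

We combine a product version of the wall of Bubeck et al. [19] with the random assignment of chain links to components used by Arjevani and Shamir [3].

**The instance.** Let $N=\lfloor c_0\sqrt{d/\log(nd)}\rfloor$ for a small constant $c_0$, and let $a=1/(2\sqrt N)$. Split $x$ into blocks $x_1,\dots,x_N$ of dimension at least $\lfloor d/N\rfloor$. Independently, draw a uniform unit vector $u_j$ in each block and a uniform index $c(j)\in\{1,\dots,n\}$. Define

$$
w_j(v)=\max\{\langle s,v\rangle:\|s\|\le1/a,\ \langle s,u_j\rangle\le1\},\qquad W(x)=\max_j\big(w_j(x_j)-1\big)_+,
$$

$$
h_j(x)=\langle u_{j-1},x_{j-1}\rangle-\langle u_j,x_j\rangle-\frac1{2N},\qquad \phi_i=\max\Big\{W,\ \max_{j:\,c(j)=i}h_j\Big\},
$$

where $\langle u_0,x_0\rangle$ means $1$. Each $\phi_i$ is convex, nonnegative and $(1/a)$-Lipschitz, and vanishes at $(u_1,\dots,u_N)$.

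Let $f_i$ be the convolution of $\phi_i$ with a smooth symmetric probability density supported on the ball of radius $\sigma=a/(20nN)$, plus $\frac\mu2\|x\|^2$ with $\mu=1/(10nN^2)$. Then

$$
\frac1n\sum_i\phi_i(x^\star)+\frac\mu2\|x^\star\|^2\le f(x^\star)\le\frac1{10nN}.\tag{12}
$$

We can take $R=\sqrt{2N}$, $\Delta_0=O(N)$ and $\varepsilon=a/(10nN)$.

**What a query reveals.** Call $x$ *$j$-generic* if $|\langle u_j,x_j\rangle|\le a\|x_j\|/2$. For any $x'$ within $\sigma$ of such a point, $|\langle u_j,x_j'\rangle|\le a\max\{\|x_j'\|,a\}$. It follows that

$$
\big(w_j(x_j')-1\big)_+=\big(\|x_j'\|/a-1\big)_+,\qquad|\langle u_j,x_j'\rangle|\le a^2\big(1+W(x')\big).\tag{13}
$$

If $x$ is both $(j-1)$-generic and $j$-generic, then $h_j\le W$ on this neighborhood.

Consider an idealized oracle that starts in stage $0$ and moves from stage $k$ to stage $k+1$ when component $c(k+1)$ is queried. If $k'$ is the stage after this update, it answers with $h_j$ deleted and $w_j$ replaced by $\|\cdot\|/a$ for all $j>k'$. By (13), it agrees with the true oracle whenever a query made in stage $k$ is $j$-generic for all $j>k$.

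Given the idealized history, the vectors $u_j$ with $j>k$ remain uniform. Each genericity condition thus fails with probability at most $2\exp(-\Omega(d/N^2))$. Suppose the algorithm makes at most $nN/8$ calls. For small $c_0$, all these conditions hold, for the queries and the output, with probability at least $0.99$.

**Progress.** Given the past, each stage lasts more than $n/2$ calls with probability at least $1/2$. So stage $N$ is reached with probability at most $e^{-N/8}$.

Otherwise the output $\hat x$ is $N$-generic. Then either $W(\hat x)\ge1$, or (13) gives

$$
\sum_jh_j(\hat x)=\tfrac12-\langle u_N,\hat x_N\rangle\ge\tfrac14.
$$

In both cases $\frac1n\sum_i\phi_i(\hat x)\ge1/(4nN)$. By (12) and Lipschitz continuity, $\|\hat x-x^\star\|>\varepsilon$. ∎

### B.2 Proof of part 2

Let $d_1=d_2=m=\lfloor d/2\rfloor$, adding one decoupled quadratic coordinate if $d$ is odd. Let $W=XX^\top$, where $X$ is an $m\times m$ standard Gaussian matrix, and fix a unit vector $b$.

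**One matrix.** We use the Wishart conditioning idea of Braverman et al. [20]. We claim that an algorithm making at most $m-2$ products with $W$ achieves

$$
\|\hat x\|\le2m^5,\qquad\|W\hat x-b\|\le2m^{-17}\tag{14}
$$

with probability $O(m^{-3/2})$.

Add the query $\hat x$, so that the transcript determines whether (14) holds. Then pad to $m-1$ queries, which we may take to be orthonormal. In a square Wishart matrix, the Schur complement of the first diagonal entry is square Wishart and independent of the first row. By rotation invariance and induction, the final scalar Schur complement has law $\chi_1^2$ and is independent of the transcript. It is at least $\lambda_{\min}(W)$.

Hence, given the transcript, $\lambda_{\min}(W)\le m^{-14}$ with probability at least $m^{-7}/3$. Together with (14), this forces the bottom eigenvector $v$ to satisfy $|\langle v,b\rangle|\le4m^{-9}$. Since $v$ is uniform on the sphere, that event has probability at most $4m^{-17/2}$. The claim follows.

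**Sharing the matrix among the components.** Put $\mu=\varepsilon=m^{-20}$ and

$$
f_i(x,y)=y^\top(A_ix-b)+\tfrac\mu2\big(\|x\|^2-\|y\|^2\big),\qquad A_i=W+M(Z_i-\bar Z).
$$

Here the $Z_i$ are independent standard Gaussian matrices, $\bar Z$ is their average, and $M$ is large.

Each diagonal entry of $W^{-1}$ has law $1/\chi_1^2$, and $\mathbb E\operatorname{tr}W=m^2$. So with probability at least $1-2/m$ we have $\|W^{-1}\|\le m^5$ and $\|W\|\le m^3$. The saddle point satisfies

$$
x^\star=(\mu^2I+W^2)^{-1}Wb,\qquad y^\star=-\mu W^{-1}x^\star,\qquad Wx^\star-b=\mu y^\star.
$$

On this event, $R=m^5$ and $\Delta_0=m^{O(1)}$ are valid, and every $\varepsilon$-accurate output satisfies (14).

Suppose an algorithm succeeds with at most $n/100$ Hessians and $nm/1000$ other calls. Draw an independent uniform index $i^\star$. With probability at least $0.98$, this component receives no Hessian call and at most $m/10$ other calls.

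Now replace $A_i$ by

$$
A_i'=nW\,\mathbf 1_{\{i=i^\star\}}+M(Z_i-\bar Z).
$$

Given $W$ and $i^\star$, the two families are Gaussian on the same affine space, with the same covariance. Their means differ by at most $n\|W\|_F$. For large $M$, the joint laws are therefore within total variation $0.01$.

In the second family, only component $i^\star$ involves $W$, and each value or gradient call to it needs at most two products with $W$. Simulating the algorithm, and aborting if $i^\star$ exceeds its allowance, achieves (14) with probability at least $1/2$ using $m/5$ products. This contradicts the claim for large $m$. ∎

### B.3 Proof of part 3

Let $f_i(x)=\langle a_i,x\rangle+\frac12\|x\|^2$ with independent standard Gaussian vectors $a_i$. Then $x^\star=-\frac1n\sum_ia_i$. With probability at least $0.99$, the parameters $\mu=1$, $R=10\sqrt d$ and $\Delta_0=O(d)$ are valid.

Suppose an algorithm makes at most $n/2$ derivative calls and fewer than $nd/2$ value calls. Then some component receives no derivative call and fewer than $d$ value calls.

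All observations are linear in the $a_i$. Given the transcript, these vectors are therefore independent Gaussians on affine subspaces, and at least one of the subspaces has positive dimension. In some direction, $x^\star$ is then Gaussian with variance at least $n^{-2}$. The output is within $\varepsilon=1/(10n)$ of $x^\star$ with probability at most $0.1$. ∎
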